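# The Price of Stable, Minimum Phase Stabilization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Belgian chocolate problem shows that a plant can pass every test on the real axis and still admit no stable, minimum phase controller. We measure this obstruction for single-input, single-output plants of any order, with no bound on the order of the controller. First, we prove that its cost is bounded by a universal constant $C$: if a controller with no positive real poles or zeros achieves a gain margin $m>C$, then a stable, minimum phase controller achieves $m/C$. A convex relaxation gives the best margin of stable, minimum phase controllers to within the factor $C$. Second, we consider three plants with at most $n$ unstable intersections, all simple and off the extended imaginary axis. The necessary real-axis condition for simultaneous stabilization is also sufficient when the hyperbolic distances between these points exceed $2\log\log n$ by a universal constant. This threshold is sharp up to the additive constant. We do not compute the constants.**

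***Index Terms*—Gain margin, interpolation, minimum phase controllers, simultaneous stabilization, stable rank.**

## I. INTRODUCTION

Call a controller *bistable* if it is stable and minimum phase. Deciding whether a plant has a bistable stabilizing controller is a basic case of the simultaneous stabilization of three plants [3]. If only stability of the controller is required, the answer depends just on how the real unstable poles and zeros of the plant interlace [18]. There are similar real-axis conditions for bistable controllers [16] and for three plants. They are necessary but not sufficient [6], and no finite test using rational operations and signs can replace them [5].

The standard example is Blondel's "Belgian chocolate" plant $(s^2-1)/(s^2-2\delta s+1)$, $0<\delta<1$. Burke, Henrion, Lewis, and Overton [7] found bistable controllers of low order for it by nonsmooth optimization. The bounds on the critical value of $\delta$ were later narrowed in [2] and [8]. That value, about $0.987237$, has now been characterized exactly (see [11], which credits the first solution to Liu), and the thresholds for fixed order are determined in [15].

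The authors of [7] traced the difficulty of the example to the near cancellation of an unstable pole and zero, and hoped that it would teach something about other plants. Their explanation suggests two questions.

*Problem 1.1:* Suppose that positive real poles and zeros have already been excluded from the controller. How much more gain margin can be lost by requiring it to be bistable? Is the loss bounded independently of the plant?

*Problem 1.2:* How far apart must the unstable poles and zeros of a plant be for the real-axis condition to become sufficient? More generally, how far apart must the unstable intersections of three plants be?

In this paper, we answer both questions up to absolute constants, for single-input, single-output plants and controllers of unrestricted order. Let $\mu_{\rm bs}$ be the supremum of the gain margins of bistable controllers, with $\mu_{\rm bs}=1$ if there is no stabilizing one. We define the value $\Lambda$ of a convex relaxation and prove that

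$$\Lambda/C\le\mu_{\rm bs}\le\Lambda$$

for every plant, with one constant $C$. The same $\Lambda$ bounds the margin of every controller without positive real poles or zeros. If the plant itself has no positive real poles or zeros, $\Lambda$ bounds the margin of every controller. Such a plant therefore has a bistable stabilizing controller as soon as some controller achieves a margin greater than $C$.

For Problem 1.2, we measure the closeness of two points of the right half-plane by

$$\kappa(s,s')=\frac{4\,\mathrm{Re}\,s\;\mathrm{Re}\,s'}{|s+\bar s'|^2}.$$

This equals $\cosh^{-2}(D/2)$, where $D$ is the hyperbolic distance. Suppose that three plants have at most $n$ unstable intersections, all simple and off the extended imaginary axis. We show that the real-axis condition is sufficient if $\kappa\le c/\log^2n$ for every pair of intersections, and that for large $n$ this fails when $c$ is replaced by a larger constant. In particular, no fixed separation is enough. There are plants with one unstable pole, no real unstable zeros, and arbitrarily distant unstable poles and zeros that have no bistable stabilizing controller.

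Our relaxation adds sign constraints to the gain margin problem of Tannenbaum [13] and Khargonekar and Tannenbaum [12]. The main tool for returning from it is Treil's theorem on the stable rank of $H^\infty$ [14], with its real version due to Wick [17]. That theorem makes one factor of a controller invertible. Its analogue for two factors is false, as the chocolate plant shows. The new step is to apply it separately to the poles and to the zeros, against auxiliary functions chosen so that the corrections do not interfere. The closest earlier sufficient condition that we know for plants of arbitrary order requires one plant to have no unstable intersection with the others [4]. Our counterexample rests on a distortion theorem for functions omitting two values, as do those of [6] and [2], but its obstruction accumulates over many scales.

Section II treats Problem 1.1 and applies the result to the chocolate plant. Section III treats Problem 1.2. Section IV contains concluding remarks.

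## II. GAIN MARGIN ANALYSIS

Let $\Pi$ be the open right half-plane and $\overline\Pi$ its closure, including $\infty$. We identify $\Pi$ with the unit disk by $z=(s-1)/(s+1)$. Write $f^\sharp(s)=\overline{f(\bar s)}$, and call $f$ *real* if $f^\sharp=f$. A *unit* is an invertible element of $H^\infty(\Pi)$. Let $\mathcal A$ be the algebra of real functions analytic on a neighborhood of $\overline\Pi$.

A *plant* is a ratio $b/a$ of coprime real polynomials with $\deg b\le\deg a$. In this section $b\ne0$, and poles and zeros on the imaginary axis are allowed. Dividing $a$ and $b$ by $(s+1)^{\deg a}$ gives $\hat a,\hat b\in\mathcal A$, which have no common zero in $\overline\Pi$.

A polynomial is *stable* if its roots lie in the open left half-plane. A controller $y/x$, with $x,y$ real and $\deg y\le\deg x$, *stabilizes* $b/a$ if $ax+by$ is stable and has degree $\deg a+\deg x$. It is *bistable* if $x$ and $y$ are stable. It *achieves the gain margin* $k_2/k_1$, where $0<k_1<k_2$, if it stabilizes $kb/a$ for all $k\in[k_1,k_2]$.

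The following statement is the case that we need of the theorems of Treil [14] and Wick [17, Th. 0.3].

*Theorem 2.1 (Stable Rank With Bounds):* There is an absolute constant $K\ge1$ with the following property. If $f_1,f_2\in H^\infty$ have norm at most 1 and $|f_1|+|f_2|\ge1/32$ on $\Pi$, then

$$f_1u+f_2h=1$$

for a unit $u$ and some $h\in H^\infty$ with $\|u\|_\infty,\|h\|_\infty\le K$. If also $f_1,f_2$ are real, and $f_1(s)>0$ for all $s>0$ with $|f_2(s)|<1/2$, then $u$ and $h$ can be chosen real.

### *A. A Convex Relaxation*

Call $L\ge1$ *feasible* if there are signs $\sigma,\tau\in\{-1,1\}$ and a function $F\in\mathcal A$ such that

$$\mathrm{Re}\,F>0\ \text{ on }\overline\Pi,\qquad F-L\in\hat b\mathcal A,\qquad F-1/L\in\hat a\mathcal A\tag{2.2}$$

and, for $s>0$,

$$F(s)\ge L\ \text{ if }\sigma b(s)<0,\qquad F(s)\le1/L\ \text{ if }\tau a(s)<0.\tag{2.3}$$

For fixed $L$ and each of the four choices of signs, these conditions are convex in $F$. The value $L=1$ is feasible, with $F=1$. Define

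$$\Lambda=\sup\{L^4:L\text{ is feasible}\}.$$

*Lemma 2.4 (Upper Bound):* Suppose that $y/x$ achieves the gain margin $L^4$. If neither $x$ nor $y$ changes sign on $(0,\infty)$, or if neither $a$ nor $b$ does, then $L$ is feasible.

*Proof:* Scale $y$ so that the interval of gains is $[L^{-2},L^2]$, and put

$$R=\frac{L^2ax+by}{ax+L^2by}\in\mathcal A.$$

If $R=-r\le0$ at a point of $\overline\Pi$, then the loop with gain $(1+rL^2)/(L^2+r)$ is not stabilized, although this gain lies in the interval. Hence $F=\sqrt R$ belongs to $\mathcal A$ and has positive real part. We have

$$F^2-L^2=-\frac{(L^4-1)by}{ax+L^2by},\qquad F^2-L^{-2}=\frac{(L^2-L^{-2})ax}{ax+L^2by},$$

which gives (2.2). In the first case of the lemma, choose the signs so that $\sigma y/(ax+L^2by)$ and $\tau x/(ax+L^2by)$ are nonnegative on $(0,\infty)$. The same identities then give (2.3). In the second case, the signs can be chosen to make (2.3) vacuous. □

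### *B. The Price of Bistability*

A solution of (2.2) may take the values $L$ and $1/L$ at points that the plant does not prescribe. These points become unstable zeros and poles of the corresponding controller. The next lemma provides the means to remove them.

*Lemma 2.5 (Localized Factor):* Let $F,q\in\mathcal A$, with $\mathrm{Re}\,F>0$ on $\overline\Pi$ and $q\not\equiv0$. Suppose that $F-L\in q\mathcal A$, and that $F(s)\ge L$ whenever $s>0$ and $q(s)<0$. Then there is a real unit $u$ such that

$$|1-qu|\le K\min\{1,|F|/L\}\quad\text{on }\Pi.$$

*Proof:* Write $g=(L-F)/(L+F)=qr$ with $r\in\mathcal A$. The maximum of $|g|$ on $\overline\Pi$ is less than 1. For $\epsilon>0$, let $w$ be the outer function that is positive on $(0,\infty)$ and satisfies $|w|^2=|r|^2+\epsilon$ on the imaginary axis. It is a real unit. Put

$$f_1=qw,\qquad f_2=\frac{F}{F+L}=\frac{1-g}{2}.$$

On the imaginary axis $|f_1|^2=|g|^2+\epsilon|q|^2$, so $\|f_1\|_\infty\le1$ for small $\epsilon$. The maximum principle gives $|r/w|\le1$ on $\Pi$. Hence $|f_1|\ge|g|$ and $|f_1|+|f_2|\ge1/2$.

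If $s>0$ and $|f_2(s)|<1/2$, then $F(s)<L$. This excludes both $q(s)<0$ and $q(s)=0$, so $f_1(s)>0$. The real case of Theorem 2.1 now gives a real unit $u_0$ with $|1-f_1u_0|\le K|f_2|$. Take $u=wu_0$ and use $|F+L|\ge\max\{|F|,L\}$. □

We can now answer Problem 1.1.

*Theorem 2.6 (Price of Bistability):* Let $C=2^{20}K^6$. If $L$ is feasible and $L^4>C$, then some bistable controller achieves the gain margin $L^4/C$. Consequently, for every plant,

$$\Lambda/C\le\mu_{\rm bs}\le\Lambda.$$

*Proof:* The upper bound follows from Lemma 2.4, and the lower bound from the first assertion. To prove that assertion, let $F,\sigma,\tau$ satisfy (2.2) and (2.3). Apply Lemma 2.5 to the pair $(F,\sigma\hat b)$ and to the pair $(1/F,\tau\hat a)$. We obtain real units $u_0,u_1$ for which $G_0=\sigma\hat bu_0$ and $G_1=\tau\hat au_1$ satisfy

$$|G_0-1|\le K\min\Big\{1,\frac{|F|}{L}\Big\},\qquad|G_1-1|\le K\min\Big\{1,\frac1{L|F|}\Big\}.\tag{2.7}$$

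Put $l=L/(8K)$, so that $l^2>16K$, and define

$$H=\frac{l+F}{1+lF},\qquad\mathcal L=\frac{G_0}{G_1}H^2.$$

The values of $H$ lie in the disk with diameter $[1/l,l]$. Thus $H$ is a real unit, and $\mathcal L=(b/a)U$ for a real unit $U$. We claim that the range of $\mathcal L$ has positive chordal distance from the segment

$$S=\big[-l^2/(12K),\,-12K/l^2\big].$$

Since $F=(l-H)/(lH-1)$, we have $|F|\le4/|H|$ when $|H|\ge2/l$, and $1/|F|\le4|H|$ when $|H|\le l/2$. By (2.7),

$$|G_0-1|\le\frac1{2l|H|}\le\frac14\ \text{ if }|H|\ge\frac2l,\qquad|G_1-1|\le\frac{|H|}{2l}\le\frac14\ \text{ if }|H|\le\frac l2.\tag{2.8}$$

If $|H|<2/l$, then $|G_0|\le2K$ and $|G_1|\ge3/4$, so $|\mathcal L|<11K/l^2$. In the same way, $|\mathcal L|>l^2/(11K)$ if $|H|>l/2$.

In the remaining range, put $\theta=(|H|+1/|H|)/(2l)\ge1/l$. The disk containing $H$ is given by $|H|^2+1\le(l+1/l)\,\mathrm{Re}\,H$. Hence $\cos\arg H\ge\theta$, and $|\arg H|\le\pi/2-\theta$. By (2.8), $|\arg G_0|+|\arg G_1|\le\pi\theta/2$. Therefore

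$$|\arg\mathcal L|\le\pi-2\theta+\frac{\pi\theta}2\le\pi-\frac{2-\pi/2}{l}.$$

This proves the claim.

It remains to make $U$ rational. Regard $P=b/a$ and $U$ as functions of $z$. The function $P$ is uniformly continuous on the closed disk in the chordal metric, and $|U|$ is bounded above and below. So the chordal distance between $P(z)U(rz)$ and $\mathcal L(rz)$ tends to zero uniformly as $r\uparrow1$. Fix $r$ near 1 and approximate $U(rz)$ uniformly by a real polynomial $\tilde U(z)$. We can arrange that, on the closed disk, $\tilde U$ has no zeros and $P\tilde U$ omits $S$.

As a function of $s$, $\tilde U$ is a bistable controller, and $\hat a+k\hat b\tilde U$ has no zeros in $\overline\Pi$ when $-1/k\in S$. It therefore achieves the gain margin $l^4/(144K^2)>L^4/C$. □

Combining the theorem with Lemma 2.4 gives a statement that does not mention the relaxation.

*Corollary 2.9 (Comparison of Controllers):* Suppose that a controller achieves a gain margin $m>C$. If either the controller or the plant has no poles or zeros in $(0,\infty)$, then a bistable controller achieves the gain margin $m/C$.

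Some hypothesis on the real axis is needed. A plant whose only unstable zeros are $1/R$ and $R$, and whose only unstable pole is 1, has arbitrarily large gain margin as $R\to\infty$ [12]. Yet no stable controller stabilizes it [18].

### *C. The Chocolate Problem*

The chocolate plant shows that a constant factor is really lost, even at large margins. In the disk, its zero is at $0$ and its poles are at $\pm it$, where $t^2=(1-\delta)/(1+\delta)$. With $g=(L-F)/(L+F)$, condition (2.2) says that $|g|<1$ and

$$g(0)=0,\qquad g(\pm it)=\alpha:=\frac{L^2-1}{L^2+1}.$$

The Schwarz lemma, applied to $(g-\alpha)/(1-\alpha g)$, gives $\alpha\le t^2$. The functions $g=-rz^2$, $0<r<1$, approach this bound and satisfy (2.3). Hence $\Lambda=\delta^{-2}$.

For a bistable controller, the proof of Lemma 2.4 shows that $g$ has just one zero, which is simple. So $g=\pm ze^{-h}$ with $h$ real and $\mathrm{Re}\,h>0$. Since $g(it)=\alpha$, we have $\mathrm{Re}\,h(it)=\log(t/\alpha)$ and $|\mathrm{Im}\,h(it)|\ge\pi/2$. The Schwarz–Pick inequality at $\pm it$ gives $|\mathrm{Im}\,h(it)|\le2t\,\mathrm{Re}\,h(it)/(1-t^2)$. Thus

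$$\log\frac1\alpha\ge\log\frac1t+\frac{\pi(1-t^2)}{4t}=\Big(1+\frac\pi2\Big)\delta+O(\delta^2).$$

Since $L^2=\coth(\frac12\log(1/\alpha))$, it follows that

$$\liminf_{\delta\downarrow0}\frac{\Lambda}{\mu_{\rm bs}}\ge\frac{(2+\pi)^2}{16}>1.65.$$

So $C$ cannot be replaced by a factor that tends to 1 as $\Lambda\to\infty$.

## III. SEPARATION ANALYSIS

For three plants $b_j/a_j$, put

$$d_1=\hat a_2\hat b_3-\hat a_3\hat b_2,\qquad d_2=\hat a_3\hat b_1-\hat a_1\hat b_3,\qquad d_3=\hat a_1\hat b_2-\hat a_2\hat b_1.$$

The zeros of $d_1d_2d_3$ in $\overline\Pi$ are the *intersections* of the plants. We call the triple *regular* if these zeros are simple and lie in $\Pi$. A regular triple satisfies the *real-axis condition* if there are signs $\sigma_j$ such that, for every $s>0$, the three numbers $\sigma_jd_j(s)$ include a positive one and a negative one.

The following reduction is standard [3], [6]. We include a proof because our units will not be rational.

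*Lemma 3.1 (Reduction to Units):* A regular triple is simultaneously stabilizable if and only if there are real units $u_j$ with

$$u_1d_1+u_2d_2+u_3d_3=0.\tag{3.2}$$

In that case it satisfies the real-axis condition.

*Proof:* The vector $d$ is the cross product of the vectors $\hat a$ and $\hat b$. So a common controller $y/x$ gives (3.2) with $u_j=(\hat a_jx+\hat b_jy)/(s+1)^{\deg x}$. Real units have constant sign on $(0,\infty)$, and at most one $d_j$ vanishes at any point. Hence (3.2) implies the real-axis condition.

Conversely, assume (3.2). Choose rational $h_1,h_2\in\mathcal A$ with $h_1d_1+h_2d_2=1$, and put $h_3=0$. As $r\uparrow1$, $\sum u_j(rz)d_j(z)$ tends to zero uniformly. Hence there are real polynomials $\tilde u_j(z)$, with moduli bounded below by a fixed constant on the closed disk, for which $e=\sum\tilde u_jd_j$ is arbitrarily small. Replacing $u_j$ by $\tilde u_j-eh_j$, we may assume that the units in (3.2) are rational.

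The matrix with columns $\hat a,\hat b,h$ has determinant 1. Therefore $u=X\hat a+Y\hat b+Wh$ with $X,Y,W\in\mathcal A$ rational, and (3.2) forces $W=0$. Add a small constant to $X$, if necessary, so that $X(\infty)\ne0$. Then $Y/X$ is a common controller. □

Bistable stabilization of $b/a$ is the same problem with $d=(1,\hat a,\hat b)$, the controller being $u_3/u_2$. The real-axis condition is then the even interlacing property of [16]. The arguments below use only the $d_j$, so they cover this case too.

Let $s_1,s_2,\dots$ be the intersections of a regular triple, and put

$$\varepsilon=\max_k\sum_{j\ne k}\kappa(s_j,s_k).$$

The quantity $\rho=\sqrt{1-\kappa}$ is the pseudohyperbolic distance, and $\prod_{j\ne k}\rho(s_j,s_k)^2\ge1-\varepsilon$. Earl's interpolation theorem [9] therefore gives the following.

*Theorem 3.3 (Interpolation at Separated Points):* If $\varepsilon<1$ and $M>(1+\sqrt\varepsilon)/(1-\sqrt\varepsilon)$, then any values of modulus at most 1 at the points $s_k$ are taken by a function in $H^\infty$ of norm at most $M$.

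### *A. Three Plants*

We first deal with the real intersections, and then insert the others by means of finitely many local models. With the Euclidean norm on $\mathbf C^3$, define the compact sets

$$\mathcal B=\Big\{v:\sum_jv_j=0,\ 2\le\|v\|\le\sqrt6\Big\},\qquad\mathcal K=\{v\in\mathcal B:\|v\|=\sqrt6,\ \min_j|v_j|\ge1\}.$$

Constants implied by $O(\cdot)$ are absolute.

*Lemma 3.4 (Real Intersections):* Assume the real-axis condition and $\varepsilon\le1/4$. There is a vector $E\in\mathcal A^3$ such that the zeros of $E_j$ in $\overline\Pi$ are simple and are exactly the positive real zeros of $d_j$. Furthermore, $\|E\|\le\sqrt6$ on $\Pi$, and $E(s)$ is within $O(\sqrt\varepsilon)$ of $\mathcal B$ for all $s\in\Pi$ and within $O(\sqrt\varepsilon)$ of $\mathcal K$ at every nonreal intersection.

*Proof:* Let $\xi_1<\dots<\xi_m$ be the real intersections. Then $\xi_k/\xi_{k+1}\le\kappa(\xi_k,\xi_{k+1})\le\varepsilon$. These points divide $(0,\infty)$ into intervals numbered $0,\dots,m$. Let $v^k$ be the permutation of $\pm(1,1,-2)$ that has the signs of $(\sigma_jd_j)_j$ on the $k$th interval. If $m=0$, take $E=v^0$.

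At $\xi_k$, one $d_i$ changes sign, while the other two of the $\sigma_jd_j$ have opposite signs. Up to a permutation and a common sign, the step from $v^{k-1}$ to $v^k$ is thus from $(1,1,-2)$ to $(-1,2,-1)$. The ratio $r_{kj}=v^k_j/v^{k-1}_j$ equals $-1$ for $j=i$, and $2$ or $1/2$ otherwise. Therefore

$$E_j(s)=v_j^0\prod_{k=1}^m\frac{\xi_k+r_{kj}s}{\xi_k+s}$$

has the required zeros.

Given $s$, choose $k$ to minimize $|\log(|s|/\xi_k)|$. The factor with index $l$ is $r_{lj}(1+O(\varepsilon^{k-l-1/2}))$ for $l<k$, and $1+O(\varepsilon^{l-k-1/2})$ for $l>k$. Hence

$$E(s)=\frac{v^k+v^{k-1}}2+\beta\,\frac{v^k-v^{k-1}}2+O(\sqrt\varepsilon),\qquad\beta=\frac{s-\xi_k}{s+\xi_k}.$$

The main term has coordinate sum zero and squared norm $9/2+3|\beta|^2/2$. It lies in $\mathcal B$, and it lies in $\mathcal K$ when $|\beta|=1$. At a nonreal intersection, $1-|\beta|^2=\kappa(s,\xi_k)\le\varepsilon$. Finally, divide $E$ by a constant $1+O(\sqrt\varepsilon)$ to obtain $\|E\|\le\sqrt6$. □

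*Lemma 3.5 (Local Model):* Let $0<\eta<1/10$, $v\in\mathcal K$, and $i\in\{1,2,3\}$. There are functions $e_1,e_2,e_3,\ell$, continuous on the closed unit disk and analytic inside it, and a polynomial $\psi$ on $\mathbf C^3$, with the following properties.

1) Each $e_j$ has no zeros, and $e_j(0)=1$.
2) $\ell(0)=0$, $\ell(1)=1$, and $|\ell|\le2$.
3) $\psi(v)=1$, and $|\psi(v')|\le1$ for $\|v'\|\le\sqrt6$.
4) For $v'\in\mathcal B$ and $|w|\le1$, the vector $W$ with coordinates $W_j=v'_je_j(w\psi(v'))$ satisfies

$$\Big|\sum_jW_j\Big|<5\eta,\qquad1<\|W\|<3,\qquad|\ell(w\psi(v'))\,W_i|<5\eta.\tag{3.6}$$

*Proof:* The vectors with norm $\sqrt6$, coordinate sum zero, and no zero coordinate form a three-sphere with three circles removed. This set is path connected. Choose a path $v(t)$, $0\le t\le1$, in it that starts at $v$ and is constant on $[\eta/3,1]$, with $|v_i(1)|<\eta$. Then $t|v_i(t)|<\eta$ for all $t$.

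Approximate continuous logarithms of $v_j(t)/v_j$ by polynomials $p_j$ with $p_j(0)=0$. We can arrange that $W_j=v'_je^{p_j(t)}$ satisfies

$$\Big|\sum_jW_j\Big|<5\eta,\qquad1<\|W\|<3,\qquad|tW_i|<5\eta$$

for $v'=v$ and $t\in[0,1]$. By compactness, these inequalities persist for $v'$ in an open neighborhood $\mathcal N$ of $v$ and $t$ in a complex neighborhood of $[0,1]$. For small $\theta\in(0,1)$, the function $\ell(w)=1-(1-w)^\theta$ maps the closed disk into the latter neighborhood and satisfies 2). Put $e_j=\exp(p_j\circ\ell)$ and

$$\psi(v')=\Big(\frac{1+\langle v',v\rangle/6}2\Big)^N.$$

Then 1) and 3) hold, and (3.6) holds for $v'\in\mathcal N$.

On $\mathcal B\setminus\mathcal N$, $\psi$ tends to zero uniformly as $N\to\infty$. For large $N$, we therefore have $|e_j(w\psi)-1|<\eta$ and $|\ell(w\psi)|<\eta$ there. These bounds and the definition of $\mathcal B$ give (3.6). □

With these two lemmas we obtain a criterion that does not involve the number of intersections.

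*Theorem 3.7 (Sufficiency of the Real-Axis Condition):* There is an absolute constant $\varepsilon_0>0$ such that a regular triple with $\varepsilon\le\varepsilon_0$ is simultaneously stabilizable if and only if it satisfies the real-axis condition.

*Proof:* Necessity is part of Lemma 3.1. For sufficiency, we begin with choices that do not depend on the plants. Put $\eta=1/(100K^2)$. For each $i$, the sets $\{v'\in\mathcal K:|\ell(\psi(v'))|>3/4\}$ belonging to the models of Lemma 3.5 form an open cover of $\mathcal K$. Take finite subcovers for $i=1,2,3$. Number the resulting models $t=1,\dots,p$, and denote their data by $i_t,e^t_j,\ell_t,\psi_t$. Conjugating all Taylor coefficients in model $t$ gives another model, which we number $-t$, with $i_{-t}=i_t$.

Choose $r_0>0$ so that

$$|e^t_j(w)-1|\le\frac\eta{8p},\qquad K|\ell_t(w)|\le\frac\eta{8p}\qquad\text{for }|w|\le r_0\tag{3.8}$$

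and all $j,t$. Choose distinct points $\omega_1,\dots,\omega_p$ on the open upper unit semicircle, and put

$$\omega_{-t}=\bar\omega_t,\qquad\chi_t(w)=\Big(\frac{1+\bar\omega_tw}2\Big)^N.$$

Take $N$ so large that, for each $|w|\le1$, at most one of the $2p$ numbers $|\chi_t(w)|$ exceeds $r_0$. From now on, $\varepsilon$ is assumed small in terms of these choices only.

Let $E$ be given by Lemma 3.4. By compactness, (3.6) holds for every one of our models with $v'=E(s)$, $s\in\Pi$. Suppose that $s_k$ is a zero of $d_i$ with $\mathrm{Im}\,s_k>0$. Assign to it a *type* $t>0$ such that $i_t=i$ and $E(s_k)$ is within $O(\sqrt\varepsilon)$ of the covering set of model $t$. Assign the type $-t$ to $\bar s_k$.

By Theorem 3.3, there are $G\in H^\infty$ with $\|G\|_\infty\le1$ and a number $r=1-O(\sqrt\varepsilon)$ such that $G=r\omega_t$ at all points of type $t$, for every $t$. Replacing $G$ by $(G+G^\sharp)/2$, we may take $G$ real. Put

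$$T_t=\chi_t(G)\,\psi_t(E).$$

Then $|T_t|\le1$ and $T_{-t}=T_t^\sharp$. By uniform continuity, $|\ell_t(T_t)|\ge1/2$ at the points of type $t$.

For $t>0$, let $f_1$ be the Blaschke product whose zeros are the points of type $t$, and let $f_2=\ell_t(T_t)/2$. Theorem 3.3 gives $X$ with $\|X\|_\infty\le8$ and $Xf_2=1$ at these points. Then $1-Xf_2=Yf_1$ with $\|Y\|_\infty\le9$, so $|f_1|+|f_2|\ge1/9$. By Theorem 2.1, there is a function $g_t$, equal to $f_1$ times a unit, such that

$$|1-g_t|\le K|\ell_t(T_t)|.\tag{3.9}$$

Put $g_{-t}=g_t^\sharp$, which satisfies (3.9) with $-t$ in place of $t$. Define

$$V_j=E_j\prod_te^t_j(T_t)\prod_{t:\,i_t=j}g_t,$$

where $t$ runs over indices of both signs. Each $V_j$ is $d_j$ times a real unit.

Fix $s\in\Pi$, and choose $t$ so that $|\chi_{t'}(G(s))|\le r_0$ for all $t'\ne t$. By (3.8) and (3.9), the product of the factors of $V_j(s)$ with indices $t'\ne t$ is within $\eta$ of 1. Let $W$ be the vector in (3.6) for model $t$, with $v'=E(s)$ and $w=\chi_t(G(s))$. By (3.6) and (3.9), multiplication by $g_t(s)$ changes $W_{i_t}$ by at most $5K\eta$. Therefore

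$$\|V(s)-W\|\le3\eta+5K\eta(1+\eta)\le9K\eta.$$

Writing $e=V_1+V_2+V_3$, we conclude that on all of $\Pi$

$$|e|\le21K\eta<\frac1{4K},\qquad\frac12<\|V\|<4.$$

In particular, $|V_1|+|V_2|\ge(\|V\|-|e|)/2\ge1/8$. Theorem 2.1, applied to $V_1/4$ and $V_2/4$, gives $X_1V_1+X_2V_2=1$ with $\|X_j\|_\infty\le K/4$. After averaging $X_j$ with $X_j^\sharp$, we may take $X_j$ real. Then $1-eX_1$ and $1-eX_2$ are real units, and

$$(1-eX_1)V_1+(1-eX_2)V_2+V_3=0.$$

This is (3.2), and Lemma 3.1 completes the proof. □

### *B. The Sharp Threshold*

The function $\kappa$ is conformally invariant. In the unit disk and in the upper half-plane, respectively, it is given by

$$\kappa(z,z')=\frac{(1-|z|^2)(1-|z'|^2)}{|1-z\bar z'|^2},\qquad\kappa(\zeta,\zeta')=\frac{4\,\mathrm{Im}\,\zeta\;\mathrm{Im}\,\zeta'}{|\zeta-\bar\zeta'|^2}.$$

*Lemma 3.10 (Packing):* Let $n\ge2$ and $0<\gamma\le1/4$. If there are at most $n$ intersections and $\kappa\le\gamma^2$ for every pair of them, then $\varepsilon=O(\gamma\log n)$.

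*Proof:* Move one point to the center of the disk. The others satisfy $1-|z|^2\le\gamma^2$, and we must bound the sum of these numbers. Consider the shell $2^{-m-1}<1-|z|^2\le2^{-m}$, which is empty unless $2^{-m}<2\gamma^2$.

Two of the points in this shell satisfy $|1-z\bar z'|\ge2^{-m-1}/\gamma$. Their angular distance is therefore at least $2^{-m-1}/\gamma-2^{-m}\ge2^{-m}/(4\gamma)$. So the shell contains at most $8\pi\gamma2^m$ points and contributes at most $8\pi\gamma$. Use this bound for the first $\lceil\log_2n\rceil$ shells with $2^{-m}<2\gamma^2$. Each remaining point contributes at most $2\gamma^2/n$. □

For the converse, we stack rescaled copies of a configuration modeled on the Ford circles [10]. Each copy is sparse, but it forces the maximum modulus of a solution to decrease by a definite amount.

*Lemma 3.11 (A Separated Obstruction):* There is an absolute constant $C_1$ with the following property. For every sufficiently large integer $Q$, with $A=Q^4$, there is a finite set $Z$ of nonreal points of the unit disk, closed under conjugation, such that:

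1) $\log(1+\#Z)\le C_1A$ and $\sum_{z\in Z}\log(1/|z|)\le C_1$;
2) $\kappa\le16/A^2$ for any two distinct points of $Z\cup\{0\}$;
3) no analytic function on the disk has zero set $Z$ and takes the value 1 exactly at $0$.

*Proof:* Put $\lambda=(\log Q)/A$, $N_k=A^{3k}$, and $m=\lceil C_0/\lambda\rceil$, where the absolute constant $C_0$ is chosen at the end. Let $p/q$ range over all reduced fractions with $3\le q\le Q$. Define $Z$ as the image under $\zeta\mapsto e^{2\pi i\zeta}$ of the points

$$\frac1{N_k}\Big(\frac pq+\frac i{Aq^2}\Big),\qquad1\le k\le m.\tag{3.12}$$

The set $Z$ is closed under conjugation, and it contains no real point because $q\ge3$. We have $1+\#Z\le A^{3m+1}$, and each $k$ contributes at most $2\pi\lambda$ to the sum in 1). This proves 1).

Two of the points (3.12) with the same $k$ satisfy

$$\kappa\le\frac4{A^2(pq'-p'q)^2}\le\frac4{A^2}.\tag{3.13}$$

For different $k$, $\kappa$ is at most four times the ratio of the smaller height to the larger, so $\kappa\le4Q^2/A^3\le4/A^2$. For the images of two points with heights $h,h'$ and horizontal distance $\nu\le1/2$, the value of $\kappa$ in the disk is

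$$\frac{\sinh(2\pi h)\sinh(2\pi h')}{\sinh^2\pi(h+h')+\sin^2\pi\nu}\le\frac{16hh'}{(h+h')^2+\nu^2}\le\frac{16}{A^2},$$

since the heights are less than $1/10$. Also $\kappa(0,z)\le4\pi A^{-4}$ for $z\in Z$. This proves 2).

Suppose that $f$ violates 3). The function $\varphi(\zeta)=f(e^{2\pi i\zeta})$ omits 1 in the upper half-plane, and its zeros are the points (3.12). We first show that, for every zero $\zeta_0$,

$$\log|\varphi(\zeta)|\le\frac{120}{\kappa(\zeta,\zeta_0)}\qquad\text{if }\kappa(\zeta,\zeta_0)\ge\frac8{A^2}.\tag{3.14}$$

Use a disk coordinate $w$ centered at $\zeta_0$. There is no other zero in $|w|<R$, where $R^2=1-4/A^2$. The branch of $\sqrt{1-\varphi}$ that equals $-1$ at the center omits $0$ and $1$ in this smaller disk. Ahlfors's form of Schottky's theorem [1] states that a function $g$ omitting $0$ and $1$ in $|w|<R$ satisfies

$$\log|g(w)|\le(7+\log^+|g(0)|)\,\frac{R+|w|}{R-|w|}.$$

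Under the hypothesis of (3.14), $1-|w|/R\ge\kappa(\zeta,\zeta_0)/4$. Thus $\log|\varphi|\le\log2+112/\kappa(\zeta,\zeta_0)$, which gives (3.14).

Let $M_k$ be the maximum of $\log|\varphi|$ on the line $\mathrm{Im}\,\zeta=1/N_k$. By the maximum principle for $f$, this also bounds $\log|\varphi|$ above the line, and $M_k\ge0$ because $f(0)=1$. Each point of the line with $k=m$ has $\kappa\ge1/(10A)$ with some zero for which $k=m$ and $q=3$. Hence $M_m\le1200A$.

Fix $k<m$, write $M=M_{k+1}$, and put $\Phi(\zeta)=\varphi((\zeta+iA^{-3})/N_k)$. Then $\log|\Phi|\le M$ on the closed upper half-plane, and $M_k$ is the maximum of $\log|\Phi|$ on $\mathrm{Im}\,\zeta=1-A^{-3}$. Let $h_q=1/(Aq^2)-A^{-3}$, which is at least $1/(2Aq^2)$. For $1\le t\le Q$, define

$$\Gamma_t(\zeta)=\sum_{p/q}\log\frac1{\rho(\zeta,\ p/q+ith_q)}.$$

This is minus the logarithm of the modulus of a finite Blaschke product in $e^{2\pi i\zeta}$. We have $\log(1/\rho)\ge\kappa/2$. Also $\sum_{q=3}^Q\phi(q)/q^2$ is comparable to $\log Q$, where $\phi$ is Euler's function. Keeping only the fractions within distance $1/2$ of $\mathrm{Re}\,\zeta$, we find an absolute constant $c_1>0$ such that

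$$\Gamma_t\ge c_1t\lambda\qquad\text{on }\mathrm{Im}\,\zeta=1-A^{-3}.\tag{3.15}$$

For $t=1$, the points $p/q+ih_q$ are zeros of $\Phi$. So $\log|\Phi|+\Gamma_1\le M$, and

$$M_k\le M-c_1\lambda.\tag{3.16}$$

When $M$ is large, we need a faster decrease. Let $\Delta_{p/q}$ be the closed disk of pseudohyperbolic radius $1/2$ about $p/q+ith_q$. As in (3.13), the sum of $\kappa$ between this center and all the others is at most

$$\frac{4t^2}{A^2}\sum_{p'/q'\ne p/q}\frac1{(pq'-p'q)^2}\le\frac{4t^2}{A^2}\cdot\frac{\pi^2Q}3\le\frac{14}{Q^5}.$$

Moving from the center to another point of $\Delta_{p/q}$ multiplies each value of $\kappa$ by at most 3. For large $Q$, the disks are therefore disjoint, and $\Gamma_t\le1$ on their boundaries.

In $\Delta_{p/q}$ we have $th_q/3\le\mathrm{Im}\,\zeta\le3th_q$ and $|\mathrm{Re}\,\zeta-p/q|\le4th_q/3$. It follows that $(\zeta+iA^{-3})/N_k$ has $\kappa\ge1/(41t)$ with the zero (3.12). By (3.14), $\log|\Phi|\le5000t$ on $\Delta_{p/q}$.

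Suppose that $M\ge D:=10^4$, and take $t=\min\{M/D,Q\}$. The function $\log|\Phi|+(M/2)\Gamma_t$ is subharmonic and bounded above in the half-plane with the disks removed. It is at most $M$ on the real line and on the boundaries of the disks, hence throughout that domain. By (3.15),

$$M_k\le M\Big(1-\frac{c_1\lambda}2\min\{M/D,Q\}\Big)\qquad\text{if }M\ge D.\tag{3.17}$$

Now let $k$ decrease from $m$. While $M\ge DQ$, each step multiplies $M$ by at most $1-c_1\lambda Q/2$. Since $M_m\le1200Q^4$, there are $O(1/\lambda)$ such steps. While $D\le M<DQ$, each step increases $1/M$ by at least $c_1\lambda/(2D)$, so there are again $O(1/\lambda)$ steps. Once $M<D$, (3.16) makes $M$ negative in $O(1/\lambda)$ further steps. The implied constants do not depend on $C_0$. For large enough $C_0$ we obtain $M_1<0$, a contradiction. □

We now answer Problem 1.2.

*Theorem 3.18 (Sharp Separation Threshold):* There are absolute constants $0<c<c'$ for which the following statements hold.

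1) Let $n\ge2$. Suppose that a regular triple has at most $n$ intersections, and that $\kappa\le c/\log^2n$ for every pair of them. Then it is simultaneously stabilizable if and only if it satisfies the real-axis condition.
2) For every sufficiently large $n$, there is a regular triple with at most $n$ intersections, and with $\kappa\le c'/\log^2n$ for every pair, that satisfies the real-axis condition but is not simultaneously stabilizable.

Both statements also hold for bistable stabilization of a plant whose poles and zeros in $\overline\Pi$ are simple and lie in $\Pi$, with these points as the intersections.

*Proof:* Statement 1) follows from Lemma 3.10 and Theorem 3.7 when $c$ is small.

For 2), take the largest $Q$ with $C_1Q^4\le\log n$, and let $Z$ be given by Lemma 3.11. Then $Z\cup\{0\}$ has at most $n$ points, and $\kappa\le16/A^2=O(1/\log^2n)$ for every pair. Let $B(z)$ be the real Blaschke product with zero set $Z$ and $B(0)>0$. It is positive on $[-1,1]$.

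Consider the three plants $B/(z+B)$, $0$, and $1$, regarded as functions of $s$. Up to real units, $d=(1,z,B)$. So the triple is regular and satisfies the real-axis condition. If $u_1+u_2z+u_3B=0$ for units $u_j$, then $f=-u_3B/u_1$ has zero set $Z$. Since $1-f=-u_2z/u_1$, it takes the value 1 exactly at $0$. This contradicts Lemma 3.11. The same argument shows that no bistable controller stabilizes the plant $B/z$. □

The plant $B/z$ has a single unstable pole, at $s=1$, and it is not close to an unstable cancellation in the sense of gain margin either. The controller $z/(B(0)-B)$ has closed-loop denominator $B(0)+(k-1)B$ at gain $k$. It therefore tolerates every gain with $|k-1|<B(0)$, and $B(0)\ge e^{-C_1}$ by Lemma 3.11. Thus these plants have gain margins bounded away from 1, uniformly in $n$, while the distances between their unstable poles and zeros tend to infinity.

## IV. CONCLUDING REMARKS

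The explanation of the chocolate problem offered in [7] extends to plants of every order, provided that near cancellation is measured collectively. Once the real axis has been accounted for, bistability costs at most a fixed factor of gain margin. For regular triples, a small sum of the couplings $\kappa$ makes the real-axis condition decisive. Distances between individual points give the same guarantee only when they grow like $2\log\log n$.

Two limitations remain. The constants $C$, $\varepsilon_0$, and $c$ depend on the constant in Theorem 2.1, for which we have no numerical value. Our proofs also give no bound on the order of the controller. In view of the low orders found in [7], it would be interesting to know whether a universal factor in Theorem 2.6 can be achieved with controller order proportional to the order of the plant.
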